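\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cO}{\mathcal O}
\newcommand{\sS}{\mathsf S}
\newcommand{\WR}{\mathrm{WR}}
\newcommand{\WOR}{\mathrm{WOR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aver}[1]{\langle #1\rangle}
\allowdisplaybreaks

\title{Instance-wise last-iterate equivalence of SGD\\ with and without replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare stochastic gradient descent (SGD) with and without replacement on the same problem, within one pass over $n$ convex, $\beta$-smooth losses. For every problem and every stepsize schedule below $2/\beta$, the two trajectories can be coupled so that their mean squared distance after $T$ steps is $\cO(T/n)$ times their expected quadratic variation. In the interpolation regime, with initial distance $R$ and stepsizes at most $1/\beta$, this implies that if one rule reaches an expected last-iterate loss $\eps\gg\beta R^2/n$ in $T\le n/2$ steps, then the other reaches $(1+o(1))\eps$ in $(1+o(1))T$ steps. The threshold is sharp in both directions: either rule can have an exponentially small loss while the other stays at order $\beta R^2/n$ under every such schedule. The equivalence extends to noisy problems and, up to a polylogarithmic factor, to a common constant stepsize.
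\end{abstract}

\section{Introduction}
Consider a finite sum of convex, $\beta$-smooth losses on $\bbR^d$,
\begin{equation*}
    F(x)=\frac1n\sum_{i=1}^n f_i(x),
\end{equation*}
and the stochastic gradient descent (SGD) recursion
\begin{equation}\label{eq: sgd}
    x_t=x_{t-1}-\eta_t\nabla f_{i_t}(x_{t-1}),\qquad t=1,\dots,T.
\end{equation}
Sampling \textit{with replacement} (WR) draws the indices independently and uniformly. Sampling \textit{without replacement} (WOR) reads them off a uniformly random permutation.

\citet{ZhongZhou} single out the question of which rule has the smaller expected last-iterate loss on the same problem. They prove that, within one pass, both rules satisfy the same worst-case bound, which is $\cO((\log T)^3/(T\log\log T))$ under interpolation. A shared upper bound does not decide the question, since on a particular problem either rule may do far better than the bound. Two natural routes to a direct comparison are blocked. The index sequences are close in total variation only when $T\ll\sqrt n$ \citep{Freedman}, and the matrix inequality that \citet{RechtRe} proposed for quadratic losses is false.

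We answer the question within one pass. Down to an explicit accuracy, neither rule has an advantage on any smooth convex problem. Under interpolation this accuracy is of order exactly $\beta R^2/n$, where $R$ is the initial distance to a minimizer, and below it either rule can win by an exponential factor.

\subsection{Summary of contributions}
Theorem~\ref{thm: couple} couples the two trajectories in any dimension, with an optimal bound that is informative for all $T\ll n$. The coupled index sequences disagree at about $k=T^2/n$ steps. Adding up the effects of these steps by the triangle inequality would cost $k$ step lengths. We show that the cost is only $\sqrt k$ step lengths. The reason is that convexity bounds the effect of a disagreement by a difference of two generalization gaps.

Theorem~\ref{thm: main} turns the coupling into a comparison of last iterates, with leading constant one and no logarithms. Whatever one rule achieves with a given schedule, the other nearly achieves with the same schedule followed by a short linear decay. Theorem~\ref{thm: const} treats a constant stepsize with no added steps. It replaces the worst-case term in the bound of \citet{ZhongZhou} by the actual loss of the better rule. Theorem~\ref{thm: lower} gives matching lower bounds under interpolation, in both directions.

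\subsection{Related work}
\noindent{\bf Worst-case bounds.} Last-iterate rates for smooth convex losses were obtained by \citet{Attia}, improved to $\cO((\log T)^3/T)$ by \citet{SchlisermanKoren}, and refined and extended to WOR by \citet{ZhongZhou}. For quadratics the rate is $\cO(1/T)$ \citep{DerezinskiDong}. Over several epochs, \citet{ZLiu} shows that random reshuffling dominates WR in the worst case for averaged iterates, and stresses that this differs from a comparison on a fixed instance. Last-iterate counterparts are given by \citet{ChenZhang} and \citet{LiuGuoHan}.

\medskip
\noindent{\bf Comparisons on a fixed problem.} The noncommutative AM-GM conjecture of \citet{RechtRe} concerns the norms of expected update matrices for quadratic losses. It was refuted by \citet{LaiLim} and \citet{DeSa}. It does hold for products of length at most a constant times $\sqrt n$ \citep{Zhong}, and for matrices near the identity \citep{Peng,XLiu}. \citet{DeSa} also gives a convex example in which WR eventually reaches zero loss almost surely while reshuffling never does. We know of no earlier comparison of expected last-iterate losses that holds on every smooth convex problem beyond $T\asymp\sqrt n$.

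\medskip
\noindent{\bf Techniques.} Our deletion estimate adapts the on-average stability argument of \citet{LeiYing}, which builds on \citet{Hardt}. Stability was applied to WOR by \citet{Nagaraj} and \citet{Sherman}. The Wasserstein bound of \citet{Nagaraj} compares a WOR iterate with its own law conditioned on the next index, whereas ours compares the two rules. The analysis of linear decay uses suffix averaging \citep{ShamirZhang} in the weighted form of \citet{ZamaniGlineur} and \citet{Defazio}. Lemma~\ref{lem: multi} is the multiscale argument of \citet{SchlisermanKoren} and \citet{ZhongZhou}, reproved in the form we need.

\section{Main results}

\subsection{Problem setup}
Write $\|\cdot\|$ for the Euclidean norm. Each $f_i$ is convex with a $\beta$-Lipschitz gradient, $F$ has a minimizer $x^\ast$, and $x_0$ is deterministic. Set
\begin{equation*}
    R:=\|x_0-x^\ast\|,\qquad \sigma_\ast^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x^\ast)\|^2 .
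\end{equation*}
The \textit{interpolation regime} is the case $\sigma_\ast=0$. A \textit{schedule} is a deterministic sequence with $0\le\eta_t\le(2-\delta)/\beta$ for a fixed $\delta\in(0,1]$.

For a rule $\sS\in\{\WR,\WOR\}$ and $0\le t\le n$, let $x_t^\sS$ be the iterate~\eqref{eq: sgd}. Define the expected excess loss and the expected quadratic variation by
\begin{equation*}
    L_t^\sS:=\bbE[F(x_t^\sS)-F(x^\ast)],\qquad
    Q_t^\sS:=\sum_{s=1}^t\bbE\|x_s^\sS-x_{s-1}^\sS\|^2 ,
\end{equation*}
and put $Q_t:=Q_t^\WR+Q_t^\WOR$. The rule other than $\sS$ is denoted by $\sS'$. The symbols $c,C$ stand for positive absolute constants, and $C_\delta$ depends only on $\delta$. Their values may change from line to line.

\subsection{Main results}
\begin{theorem}\label{thm: couple}
Run both rules with the same schedule. There is a coupling such that, for every $T\le n$, the differences $D_t=x_t^\WOR-x_t^\WR$ satisfy
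\begin{equation}\label{eq: couple}
    \bbE\|D_T\|^2+\frac\delta2\sum_{t=1}^T\bbE\|D_t-D_{t-1}\|^2\le C\,\frac Tn\,Q_T .
\end{equation}
Moreover,
\begin{equation}\label{eq: Q}
    Q_T\le C\left(\frac{R^2}{\delta}+\frac{\sigma_\ast^2}{\delta^2}\sum_{t=1}^T\eta_t^2\right).
\end{equation}
\end{theorem}

The factor $T/n$ is optimal for all $2\le T\le n$. To see this, take $f_i(x)=\aver{x,n^{-1}\mathbf 1-e_i}$ on $\bbR^n$ and a constant stepsize $\eta$, so that $Q_T\le2\eta^2T$. Under any coupling, $\|D_T\|^2/\eta^2$ is at least the number of indices that WR draws exactly twice. The mean of this number is at least $\binom T2/(en)$.

Our main theorem compares the last iterates.

\begin{theorem}\label{thm: main}
Let $1\le l\le T$ and $T+l\le n$. Fix a rule $\sS$ and a schedule $\eta_1,\dots,\eta_T$, and put
\begin{equation*}
    \eps=L_T^{\sS'},\qquad \Delta=\frac Tl\cdot\frac{Q_T}{n}.
\end{equation*}
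There is $\theta\in[0,1/\beta]$ such that, when the schedule is continued by $\eta_{T+k+1}=\theta(1-k/l)$ for $0\le k<l$,
\begin{equation*}
    L_{T+l-1}^{\sS}\le\eps+C\sqrt{(\beta\eps+\sigma_\ast^2)\Delta}+C\beta\Delta .
\end{equation*}
\end{theorem}

The resulting accuracy threshold is the classical worst-case error of one tuned full pass,
\begin{equation*}
    \eps_n:=\frac{\beta R^2}{n}+\frac{\sigma_\ast R}{\sqrt n}.
\end{equation*}

\begin{corollary}\label{cor: complexity}
Let $1\le T\le n/2$, $\eps\ge\eps_n>0$, and $\rho=(\eps_n/\eps)^{1/3}$. Suppose that one rule has expected excess loss at most $\eps$ after $T$ steps of a schedule with $\eta_t\le1/\beta$ and $\sigma_\ast^2\sum_{t\le T}\eta_t^2\le R^2$. Then the other rule, with stepsizes at most $1/\beta$, has expected excess loss at most $(1+C\rho)\eps$ after at most $(1+\rho)T$ steps.
\end{corollary}

The condition on $\sum_t\eta_t^2$ is empty under interpolation. With noise, it holds for the usual choice $\eta_t\le R/(\sigma_\ast\sqrt T)$.

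We next compare the rules without changing the stepsizes. For random projections, which include the Kaczmarz method, the two learning curves are close at equal times in a mean-square sense.

\begin{corollary}\label{cor: proj}
Let $f_i=\frac12\operatorname{dist}(\cdot,K_i)^2$ for closed convex sets $K_i$ with a common point, and let $\eta_t=1$. Then for $1\le T\le n$,
\begin{equation*}
    \frac1T\sum_{t=0}^{T-1}\Big(\sqrt{L_t^\WOR}-\sqrt{L_t^\WR}\Big)^2\le\frac{CR^2}{n}.
\end{equation*}
\end{corollary}

For general losses we use the factor of \citet{ZhongZhou},
\begin{equation*}
    P_T:=\frac{\ell_T^3}{\log(\ell_T+2)},\qquad \ell_T:=\log(T+2).
\end{equation*}

\begin{theorem}\label{thm: const}
Let both rules use a constant stepsize $0<\eta\le(2-\delta)/\beta$. For each rule $\sS$, every $1\le T\le n$, and every $0\le s\le T/2$,
\begin{equation*}
    L_T^\sS\le C_\delta P_T\left[\min\{L_s^\WR,L_s^\WOR\}+\frac{R^2}{\eta n}+\eta\sigma_\ast^2\right].
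\end{equation*}
\end{theorem}

The standard bound on the average loss of WR provides an $s\le T/2$ with $L_s^\WR\le C_\delta(R^2/(\eta T)+\eta\sigma_\ast^2)$. Theorem~\ref{thm: const} therefore contains the one-pass bound of \citet{ZhongZhou}, apart from its explicit dependence on $\delta$. It also transfers any faster rate from one rule to the other, down to the additive terms.

The last theorem shows that the term $\beta R^2/n$ cannot be removed.

\begin{theorem}\label{thm: lower}
There are absolute constants $c,C>0$ with the following property. Let $C\sqrt n\le T\le n/2$, and let $\sS$ be either rule. There is a problem with $\sigma_\ast=0$ and $R>0$ on which:
\begin{enumerate}
    \item[(i)] with the constant stepsize $1/\beta$, we have $L_t^{\sS'}\le\beta R^2e^{-cT^2/n}$ for $T\le t\le n$;
    \item[(ii)] with any schedule in $[0,1/\beta]$, we have $L_t^\sS\ge c\beta R^2/n$ for $t\le5T/4$. With the constant stepsize $1/\beta$, the same holds for $t\le2T$.
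\end{enumerate}
\end{theorem}

Suppose $C\sqrt{n\log n}\le T\le n/2$ and $\sigma_\ast=0$. Then the additive term of Theorem~\ref{thm: main} with $l=\lfloor T/4\rfloor$ is optimal up to a constant, and that of Theorem~\ref{thm: const} is optimal up to $P_T$. When $T\asymp n$, one rule has loss $\beta R^2e^{-cn}$ while the other is held at order $\beta R^2/T$.

The exponent $T^2/n$ is also the largest possible advantage for WR. Indeed, WOR is WR conditioned on having no repeated index, so $L_T^\WOR\le e^{T^2/n}L_T^\WR$ whenever $T\le n/2$.

Section~\ref{sec: couple} constructs the coupling. Sections~\ref{sec: decay} and~\ref{sec: const} prove Theorems~\ref{thm: main} and~\ref{thm: const}. Section~\ref{sec: lower} gives the lower bounds, and Section~\ref{sec: conc} concludes.

\section{Coupling the two rules}\label{sec: couple}
In Sections~\ref{sec: couple}--\ref{sec: const} we replace $f_i$ by $(f_i-f_i(x^\ast))/\beta$ and $\eta_t$ by $\beta\eta_t$. The iterates do not change. Thus we may assume $\beta=1$, $f_i(x^\ast)=0$, $F\ge0$, and $\eta_t\le2-\delta$. We abbreviate $\sigma=\sigma_\ast$, and write $\|Y\|_\cH=(\bbE\|Y\|^2)^{1/2}$ for a random vector $Y$.

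\subsection{Preliminaries}
A convex, 1-smooth function $f$ satisfies \citep[Theorem~2.1.5]{Nesterov}
\begin{equation}\label{eq: smooth}
    f(u)\ge f(v)+\aver{\nabla f(v),u-v}+\tfrac12\|\nabla f(u)-\nabla f(v)\|^2 .
\end{equation}
Adding the same inequality with $u,v$ exchanged gives co-coercivity, that is, $\aver{\nabla f(u)-\nabla f(v),u-v}\ge\|\nabla f(u)-\nabla f(v)\|^2$. Hence
\begin{equation}\label{eq: nonex}
    \|u-v-\eta(\nabla f(u)-\nabla f(v))\|^2+\eta(2-\eta)\|\nabla f(u)-\nabla f(v)\|^2\le\|u-v\|^2 .
\end{equation}
Our stepsizes satisfy $\eta(2-\eta)\ge\delta\eta\ge\delta\eta^2/2$, so every update is non-expansive.

Let $\zeta_i=\nabla f_i(x^\ast)$ and $\varphi_i(x)=f_i(x)-\aver{\zeta_i,x-x^\ast}$. The $\zeta_i$ average to zero, so the $\varphi_i$ average to $F$. By~\eqref{eq: smooth},
\begin{equation}\label{eq: self}
    \|\nabla f_i(x)-\zeta_i\|^2\le2\varphi_i(x),\qquad
    \|\nabla f_i(x)\|^2\le4\varphi_i(x)+2\|\zeta_i\|^2 .
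\end{equation}

\subsection{Common sample space}
We use a standard coupling of the indices. Let $z=(z_1,\dots,z_n)$ be a uniform permutation of $[n]$. Let $J_1,\dots,J_n$ be uniform on $[n]$, independent of each other and of $z$. Define
\begin{equation*}
    i_t=z_{\pi_t},\qquad
    \pi_t=\begin{cases}t&\text{for WOR},\\ \min\{J_t,t\}&\text{for WR},\end{cases}
\end{equation*}
and let $\cF_t$ be generated by $z_1,\dots,z_t$ and $J_1,\dots,J_t$.

Given $\cF_{t-1}$, the WR index equals each of $z_1,\dots,z_{t-1}$ with probability $1/n$. Otherwise it equals $z_t$, which is uniform on the other $n-t+1$ indices. So it is uniform on $[n]$ given $\cF_{t-1}$, as required. For both rules,
\begin{equation}\label{eq: exch}
    i_{r+1},\dots,i_n\ \text{ are exchangeable conditionally on }\cF_r .
\end{equation}

A \textit{run} $v=(v_t)$ is the trajectory of either rule on this space, with any schedule. We write $Q_t(v)$ for its expected quadratic variation. Let $v^{(j)}$ be the trajectory obtained from $v$ by skipping every update $s$ with $\pi_s=j$.

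\begin{lemma}\label{lem: delete}
For every run and every $t\le n$,
\begin{equation*}
    S_t:=\sum_{j=1}^t\|v_t-v_t^{(j)}\|_\cH^2\le6Q_t(v).
\end{equation*}
\end{lemma}
\begin{proof}
Put $d_{j,t}=\|v_t-v_t^{(j)}\|$, which vanishes for $t<j$. If $\pi_t\ne j$, then $d_{j,t}\le d_{j,t-1}$ by~\eqref{eq: nonex}. If $\pi_t=j$, then $d_{j,t}^2\le2d_{j,t-1}^2+2\|v_t-v_{t-1}\|^2$. For $j<t$ we have $\bbP(\pi_t=j\mid\cF_{t-1})\le1/n$. Summing over $j$ gives
\begin{equation*}
    S_t\le(1+1/n)S_{t-1}+2\,\bbE\|v_t-v_{t-1}\|^2 .
\end{equation*}
The claim follows because $2(1+1/n)^n<6$.
\end{proof}

The next lemma shows that, on average, a run treats the indices $z_1,\dots,z_t$ almost like the unused index $z_{t+1}$.

\begin{lemma}\label{lem: gap}
Let $v$ be a run, $0\le t<n$, and $Q=Q_t(v)$. Put
\begin{equation*}
    \mu=\|\nabla f_{z_{t+1}}(v_t)\|_\cH,\qquad
    \bar\mu=\Big(\frac1n\sum_{i=1}^n\|\nabla f_i(v_t)\|_\cH^2\Big)^{1/2},\qquad
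    \mu_{\min}=\min\{\mu,\bar\mu\}.
\end{equation*}
Then
\begin{align}
    |\mu-\bar\mu|&\le5\sqrt{Q/n},\label{eq: gap a}\\
    \sum_{j=1}^t\|\nabla f_{z_j}(v_t)\|_\cH^2&\le C(t\mu_{\min}^2+Q),\label{eq: gap b}\\
    \sum_{j=1}^t\big|\bbE[f_{z_{t+1}}(v_t)-f_{z_j}(v_t)]\big|&\le C\big(\mu_{\min}\sqrt{tQ}+Q\big),\label{eq: gap c}\\
    \big|\bbE\aver{\zeta_{z_{t+1}},v_t-x^\ast}\big|&\le5\sigma\sqrt{Q/n}.\label{eq: gap d}
\end{align}
\end{lemma}
\begin{proof}
Let $\mu_j=\|\nabla f_{z_j}(v_t)\|_\cH$ and $d_j=\|v_t-v_t^{(j)}\|_\cH$. For $j>t$, the pair $(v_t,z_j)$ has the law of $(v_t,z_{t+1})$, so $\mu_j=\mu$. For $j\le t$, exchanging $z_j$ and $z_{t+1}$ preserves the law of $(z,J)$ and leaves $v_t^{(j)}$ unchanged. Hence
\begin{equation}\label{eq: swap}
    (v_t^{(j)},z_j)\ \text{ and }\ (v_t^{(j)},z_{t+1})\ \text{ have the same law}.
\end{equation}
Since the gradients are 1-Lipschitz, this gives $|\mu_j-\mu|\le2d_j$. Now $\bar\mu^2=\frac1n\sum_{j=1}^n\mu_j^2$, so $|\bar\mu-\mu|\le2\sqrt{S_t/n}$. Lemma~\ref{lem: delete} yields~\eqref{eq: gap a}, and in particular
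\begin{equation}\label{eq: mumin}
    \sqrt t\,\mu\le\sqrt t\,\mu_{\min}+5\sqrt Q .
\end{equation}
Together with $\sum_{j\le t}\mu_j^2\le2t\mu^2+8S_t$, this proves~\eqref{eq: gap b}.

By smoothness, $|f_i(u)-f_i(v_t)|\le\|\nabla f_i(v_t)\|\,\|u-v_t\|+\frac12\|u-v_t\|^2$. Apply this with $u=v_t^{(j)}$, for $i=z_j$ and for $i=z_{t+1}$. By~\eqref{eq: swap} and Cauchy--Schwarz,
\begin{equation*}
    \big|\bbE[f_{z_{t+1}}(v_t)-f_{z_j}(v_t)]\big|\le(\mu+\mu_j)d_j+d_j^2\le2\mu d_j+3d_j^2 .
\end{equation*}
The sum over $j\le t$ is at most $2\mu\sqrt{tS_t}+3S_t$. With~\eqref{eq: mumin}, this proves~\eqref{eq: gap c}.

Finally, $\sum_{j=1}^n\zeta_{z_j}=0$ and~\eqref{eq: swap} give
\begin{equation*}
    n\,\bbE\aver{\zeta_{z_{t+1}},v_t-x^\ast}
    =\sum_{j=1}^t\bbE\aver{\zeta_{z_{t+1}}-\zeta_{z_j},v_t-x^\ast}
    =\sum_{j=1}^t\bbE\aver{\zeta_{z_{t+1}}-\zeta_{z_j},v_t-v_t^{(j)}} .
\end{equation*}
The last sum is at most $2\sigma\sqrt{tS_t}$ in absolute value, which proves~\eqref{eq: gap d}.
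\end{proof}

\subsection{Trajectory comparison}
\begin{proof}[Proof of Theorem~\ref{thm: couple}]
Write $x$ for the WOR run and $y$ for the WR run, so that $D_t=x_t-y_t$. Fix $0\le t<T$ and let $\eta=\eta_{t+1}$. Let $p$ and $q$ be the gradients used by $x$ and $y$ in update $t+1$. Then
\begin{equation*}
    D_{t+1}=D_t-\eta(p-q),\qquad Q_{t+1}-Q_t=\eta^2\big(\|p\|_\cH^2+\|q\|_\cH^2\big).
\end{equation*}
We estimate
\begin{equation*}
    W_t:=\|D_{t+1}\|^2-\|D_t\|^2+\tfrac\delta2\eta^2\|p-q\|^2 .
\end{equation*}

If $J_{t+1}>t$, both runs use the index $z_{t+1}$, and $W_t\le0$ by~\eqref{eq: nonex}. If $J_{t+1}=j\le t$, then $p=\nabla f_{z_{t+1}}(x_t)$ and $q=\nabla f_{z_j}(y_t)$. Convexity gives
\begin{equation*}
    -\aver{p,D_t}\le f_{z_{t+1}}(y_t)-f_{z_{t+1}}(x_t),\qquad
    \aver{q,D_t}\le f_{z_j}(x_t)-f_{z_j}(y_t).
\end{equation*}
Grouping these four values by trajectory, we get
\begin{align*}
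    W_t\le{}&2\eta\big[f_{z_{t+1}}(y_t)-f_{z_j}(y_t)\big]-2\eta\big[f_{z_{t+1}}(x_t)-f_{z_j}(x_t)\big]\\
    &+3\eta^2\big(\|p\|^2+\|\nabla f_{z_j}(y_t)\|^2\big).
\end{align*}
Each term now involves only one trajectory. For fixed $j$, the right-hand side is independent of $J_{t+1}$, and $\bbP(J_{t+1}=j)=1/n$.

In Lemma~\ref{lem: gap}, the run $x$ has $\mu=\|p\|_\cH$, and the run $y$ has $\bar\mu=\|q\|_\cH$. Thus~\eqref{eq: gap b}, \eqref{eq: gap c} and $\eta\le2$ give
\begin{align*}
    \bbE W_t&\le\frac Cn\Big[\eta\big(\|p\|_\cH+\|q\|_\cH\big)\sqrt{tQ_t}+t\eta^2\big(\|p\|_\cH^2+\|q\|_\cH^2\big)+Q_t\Big]\\
    &\le\frac Cn\big[t(Q_{t+1}-Q_t)+Q_t\big].
\end{align*}
Summing over $t<T$ proves~\eqref{eq: couple}.

To prove~\eqref{eq: Q}, let $v$ be either run, and write $g=\nabla f_{i_{t+1}}(v_t)$ and $\zeta=\zeta_{i_{t+1}}$. By co-coercivity and $2\eta\ge(1+\delta/2)\eta^2$,
\begin{align*}
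    \|v_{t+1}-x^\ast\|^2-\|v_t-x^\ast\|^2
    &\le-2\eta\|g-\zeta\|^2+\eta^2\|g\|^2-2\eta\aver{\zeta,v_t-x^\ast}\\
    &\le-\tfrac\delta2\eta^2\|g\|^2+3\eta^2\|g\|\|\zeta\|-2\eta\aver{\zeta,v_t-x^\ast}.
\end{align*}
The last term has mean zero under WR and is controlled by~\eqref{eq: gap d} under WOR. Put $Q=Q_T(v)$ and $N=\sigma^2\sum_{t\le T}\eta_t^2$. Summing, and using Cauchy--Schwarz and $T\le n$, we get
\begin{equation*}
    \tfrac\delta2Q\le R^2+3\sqrt{NQ}+10\sigma\sqrt{Q/n}\,\sum_{t=1}^T\eta_t\le R^2+13\sqrt{NQ}.
\end{equation*}
Hence $Q\le4R^2/\delta+676N/\delta^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: proj}]
Here $\beta=\delta=1$, $\sigma=0$, and $\|\nabla f_i\|^2=2f_i$. With $p,q$ as above, $\|q\|_\cH=(2L_t^\WR)^{1/2}$. By~\eqref{eq: gap a}, $\|p\|_\cH$ differs from $(2L_t^\WOR)^{1/2}$ by at most $5\sqrt{Q_T/n}$. Therefore
\begin{equation*}
    \big|(2L_t^\WOR)^{1/2}-(2L_t^\WR)^{1/2}\big|\le\|D_{t+1}-D_t\|_\cH+5\sqrt{Q_T/n}.
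\end{equation*}
Square, sum over $t<T$, and apply Theorem~\ref{thm: couple}.
\end{proof}

\section{General schedules}\label{sec: decay}
The coupling places the iterate of rule $\sS'$ near the run of rule $\sS$. We use that iterate, instead of $x^\ast$, as the comparison point in a regret bound.

\subsection{Preliminary estimates}
In this section and the next, $v$ is the run of rule $\sS$, and $i_1,i_2,\dots$ are its indices. For an $\cF_r$-measurable point $u$ with $r<n$, define
\begin{equation*}
    A(u):=\bbE f_{i_t}(u),\qquad B(u):=\bbE\|\nabla f_{i_t}(u)\|^2\qquad(r<t\le n).
\end{equation*}
By~\eqref{eq: exch}, these do not depend on $t$. Write $A_t=A(v_t)$ and $B_t=B(v_t)$.

Expand $\|v_{t+1}-u\|^2$, use convexity, and sum over $t$. For $r<m\le n$, this gives
\begin{equation}\label{eq: regret}
    \sum_{t=r}^{m-1}\eta_{t+1}\big(A_t-A(u)\big)\le\frac12\|v_r-u\|_\cH^2+\frac12\sum_{t=r}^{m-1}\eta_{t+1}^2B_t .
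\end{equation}
Under WOR, $A(u)$ need not equal $\bbE F(u)$, and it may be negative. The next lemma controls the difference.

\begin{lemma}\label{lem: held}
Let $u$ be the iterate at time $r<n$ of a run of either rule. Let $Q$ be the expected quadratic variation of that run up to time $r$. For every $\theta\in(0,2]$,
\begin{align}
    |A(u)-\bbE F(u)|&\le\theta B(u)+\frac{CQ}{\theta n},\label{eq: held a}\\
    B(u)&\le16\min\{A(u),\bbE F(u)\}+8\sigma^2+\frac{CQ}{n}.\label{eq: held b}
\end{align}
\end{lemma}
\begin{proof}
If $\sS=\WR$, then $A(u)=\bbE F(u)$. If $\sS=\WOR$, then
\begin{equation*}
    A(u)-\bbE F(u)=\frac1n\sum_{j=1}^r\bbE[f_{z_{r+1}}(u)-f_{z_j}(u)].
\end{equation*}
By~\eqref{eq: gap c}, this is at most $C(\sqrt{B(u)Q/n}+Q/n)$ in absolute value. Young's inequality gives~\eqref{eq: held a}.

For both rules, \eqref{eq: self} and~\eqref{eq: gap a} give $B(u)\le8\,\bbE F(u)+4\sigma^2+50Q/n$. Since $F\ge0$, this proves~\eqref{eq: held b} with $\bbE F(u)$ in place of the minimum. To obtain it with $A(u)$, substitute~\eqref{eq: held a} with $\theta=1/16$ and move $B(u)/2$ to the left.
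\end{proof}

\subsection{Proof of Theorem~\ref{thm: main}}
If $\Delta=0$, neither run moves up to time $T$, and we take $\theta=0$. Otherwise, let $\theta\in(0,1]$ be chosen later, and set $u=x_T^{\sS'}$. For $0\le k<l$, write
\begin{equation*}
    \theta_k=\theta(1-k/l),\qquad a_k=A_{T+k},\qquad b_k=B_{T+k}.
\end{equation*}
Let $\bar a$ and $\bar b$ be the unweighted averages of the $a_k$ and the $b_k$. For $0\le r<l$, put
\begin{equation*}
    H_r=\sum_{k=r}^{l-1}\theta_k=\frac{\theta(l-r)(l-r+1)}{2l},\qquad
    M_r=\frac1{H_r}\sum_{k=r}^{l-1}\theta_ka_k,\qquad
    N_r=\frac12\sum_{k=r}^{l-1}\theta_k^2b_k ,
\end{equation*}
and let $M=\max_rM_r$.

\medskip
\noindent\textit{Step 1: suffix averages.} Apply~\eqref{eq: regret} with the comparison points $u$ and $v_{T+r}$:
\begin{equation*}
    M_0\le A(u)+\frac{\|v_T-u\|_\cH^2}{2H_0}+\frac{N_0}{H_0},\qquad M_r-a_r\le\frac{N_r}{H_r}.
\end{equation*}
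For $r\le l-2$, the identity $H_rM_r=\theta_ra_r+H_{r+1}M_{r+1}$ gives
\begin{equation*}
    M_{r+1}-M_r=\frac{\theta_r}{H_{r+1}}(M_r-a_r)\le N_r\Big(\frac1{H_{r+1}}-\frac1{H_r}\Big).
\end{equation*}
Add all these nonnegative bounds to the bound on $M_0$. The total coefficient of $b_k$ is $\theta_k^2/(2H_{\min\{k+1,l-1\}})$, which is at most $2\theta/l$. Also $2H_0\ge\theta l$, and $\|v_T-u\|_\cH^2\le Cl\Delta$ by Theorem~\ref{thm: couple}. Therefore
\begin{equation*}
    M\le A(u)+C\Delta/\theta+2\theta\bar b .
\end{equation*}
Set $E=\theta(\eps+\sigma^2)+\Delta/\theta$ and $b=\max\{\bar b,b_{l-1}\}$. Since $Q_T/n\le\Delta$, Lemma~\ref{lem: held} gives $A(u)\le\eps+CE$. Hence
\begin{equation}\label{eq: M}
    M\le\eps+CE+2\theta b .
\end{equation}

\noindent\textit{Step 2: gradients.} We have $a_{l-1}=M_{l-1}\le M$. We also have $\bar a\le M$. Indeed, the weights $w_0=1/\theta_0$ and $w_r=1/\theta_r-1/\theta_{r-1}$ are nonnegative, and
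\begin{equation*}
    \sum_{k=0}^{l-1}(a_k-M)=\sum_{r=0}^{l-1}w_rH_r(M_r-M)\le0 .
\end{equation*}
Since $l\le n$, the continued run satisfies
\begin{equation}\label{eq: Qext}
    Q_{T+l-1}(v)/n\le\Delta+\theta^2b .
\end{equation}
Apply~\eqref{eq: held b} to each $v_{T+k}$. It follows that $b\le16M+8\sigma^2+C\Delta+C\theta^2b$. Multiplying by $\theta$ and using~\eqref{eq: M}, we obtain
\begin{equation*}
    \theta b\le CE+C\theta\cdot\theta b .
\end{equation*}
So there is an absolute constant $c_0\in(0,1]$ such that $\theta b\le CE$ whenever $\theta\le c_0$.

\medskip
\noindent\textit{Step 3: the last iterate.} For $\theta\le c_0$, the bounds~\eqref{eq: held a}, \eqref{eq: M} and~\eqref{eq: Qext} give
\begin{equation*}
    L_{T+l-1}^\sS\le a_{l-1}+\theta b+\frac C\theta(\Delta+\theta^2b)\le\eps+CE .
\end{equation*}
Choose $\theta=\min\{c_0,\sqrt{\Delta/(\eps+\sigma^2)}\}$, with $\theta=c_0$ if $\eps+\sigma^2=0$. Then $E\le2\sqrt{(\eps+\sigma^2)\Delta}+\Delta/c_0$. Undoing the normalization proves the theorem. \qed

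\begin{proof}[Proof of Corollary~\ref{cor: complexity}]
We use the original scaling. Take $l=\lceil\rho T\rceil\le T$, so that $T+l-1\le(1+\rho)T$. By~\eqref{eq: Q} with $\delta=1$, we have $\Delta\le CR^2/(\rho n)$. Since $\eps_n=\rho^3\eps$,
\begin{equation*}
    \beta\Delta\le C\rho^2\eps,\qquad \sqrt{\beta\eps\Delta}\le C\rho\eps,\qquad \sigma_\ast\sqrt\Delta\le C\rho^{5/2}\eps .
\end{equation*}
The claim follows from Theorem~\ref{thm: main}.
\end{proof}

\section{Constant stepsize}\label{sec: const}
Let $\eta_t=\eta$ for both rules. The coupling will give one time at which the loss of $v$ is small. The following lemma carries this information to the last iterate.

\subsection{Multiscale estimate}
\begin{lemma}[after \citealp{SchlisermanKoren,ZhongZhou}]\label{lem: multi}
Let $0\le r<T\le n$. Suppose that for all $1\le k\le T-r$,
\begin{equation}\label{eq: K}
    \|v_{r+k}-v_r\|_\cH^2\le k\eta K,\qquad
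    \sum_{t=r}^{r+k-1}A_t\le kK,\qquad
    \sum_{t=r}^{r+k-1}\eta B_t\le kK .
\end{equation}
Then $\eta B_{T-1}\le C_\delta\ell_T^2K$ and $A_{T-1}\le C_\delta P_TK$.
\end{lemma}
\begin{proof}
Shift time so that $r$ becomes $0$, and let $m\le T$ be the number of remaining steps. For $p\le t$, let $v_{p,t}$ be the result of applying the updates $p+1,\dots,t$ to $v_0$. By~\eqref{eq: exch}, the pair $(v_{p,t},i_{t+1})$ has the law of $(v_{t-p},i_{t-p+1})$ for $t<m$.

Fix $t<m$, and put $G_k=\nabla f_{i_{t+1}}(v_{t-k,t})$ for $0\le k\le t$. Then $\|G_k\|_\cH^2=B_k$. For $1\le h\le k$, exchangeability also shows that $G_k-G_{k-h}$ has the law of
\begin{equation*}
    \nabla f_{i_{k+1}}(v_{0,k})-\nabla f_{i_{k+1}}(v_{h,k}).
\end{equation*}
These two trajectories differ by $v_h-v_0$ at time $h$ and share all later updates. Telescoping~\eqref{eq: nonex} gives
\begin{equation*}
    \sum_{k=h}^t\|G_k-G_{k-h}\|_\cH^2\le hK/\delta .
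\end{equation*}
Let $U_h$ be the average of $G_{t-h+1},\dots,G_t$. If $2h\le t+1$, then
\begin{equation*}
    \|U_h-U_{2h}\|_\cH^2=\Big\|\frac1{2h}\sum_{k=t-h+1}^t(G_k-G_{k-h})\Big\|_\cH^2\le\frac K{4\delta}.
\end{equation*}
For the largest power of two $h\le t+1$, the last bound in~\eqref{eq: K} gives $\eta\|U_h\|_\cH^2\le2K$. Since $U_1=G_t$, the triangle inequality over the dyadic scales yields
\begin{equation*}
    \eta B_t\le K':=C_\delta\ell_T^2K\qquad(0\le t<m).
\end{equation*}

Now let $M_h$ be the average of $A_{m-h},\dots,A_{m-1}$. Put $q=m-h$, and let $0\le p<q$. The point $u=v_{q-p,q}$ is determined at time $q$ and has $A(u)=A_p$. By non-expansiveness,
\begin{equation*}
    \|v_q-u\|_\cH^2\le\|v_{q-p}-v_0\|_\cH^2\le(q-p)\eta K .
\end{equation*}
Thus~\eqref{eq: regret} gives $M_h\le A_p+(q-p)K/(2h)+K'/2$.

Let $\kappa=\lceil\ell_T^2\rceil+1$ and $h<h'\le\min\{\kappa h,m\}$. Average the last inequality over $m-h'\le p<q$. Since $M_{h'}$ is a convex combination of $M_h$ and the average of these $A_p$, we get
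\begin{equation*}
    M_h\le M_{h'}+(\kappa K+K')/2 .
\end{equation*}
At most $\lceil\log m/\log\kappa\rceil$ such steps lead from $M_1=A_{m-1}$ to $M_m\le K$. Hence $A_{m-1}\le C_\delta P_TK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: const}}
Put $\Phi=R^2/(\eta n)+\eta\sigma^2$. By~\eqref{eq: Q}, we have $Q_T/(\eta n)\le C_\delta\Phi$, and hence also $\sigma\sqrt{Q_T/n}\le C_\delta\Phi$.

Let $u$ be the iterate of either rule at a time $r<T$. Define $V(u)=\bbE\varphi_{i_t}(u)\ge0$ for any $r<t\le n$, and write $V_t=V(v_t)$. By~\eqref{eq: gap d}, \eqref{eq: self}, and Lemma~\ref{lem: held} with $\theta=\eta$,
\begin{equation}\label{eq: V}
\begin{gathered}
    |A(u)-V(u)|\le C_\delta\Phi,\qquad \eta B(u)\le8V(u)+2\Phi,\\
    V(u)\le33\,\bbE F(u)+C_\delta\Phi .
\end{gathered}
\end{equation}

For $r\le t<T$, write $i=i_{t+1}$, $g=\nabla f_i(v_t)$, and $g'=\nabla f_i(u)$. By~\eqref{eq: smooth},
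\begin{equation}\label{eq: one step}
    \|v_{t+1}-u\|^2-\|v_t-u\|^2\le2\eta\big(f_i(u)-f_i(v_t)\big)-\eta\|g-g'\|^2+\eta^2\|g\|^2 .
\end{equation}
Since $\frac\eta2(1+\frac\delta4)\le1-\frac\delta4$, Young's inequality gives, for every vector $w$,
\begin{equation*}
    \tfrac\eta2\|g\|^2\le(1-\tfrac\delta4)\|g-w\|^2+C_\delta\eta\|w\|^2 .
\end{equation*}
Add the cases $w=g'$ and $w=\zeta_i$, and use~\eqref{eq: self}. The right-hand side of~\eqref{eq: one step} is then at most
\begin{equation*}
    2\eta\big(f_i(u)-f_i(v_t)\big)+(2-\tfrac\delta2)\eta\,\varphi_i(v_t)+C_\delta\eta^2\big(\varphi_i(u)+\|\zeta_i\|^2\big).
\end{equation*}
Take expectations, use the first bound in~\eqref{eq: V}, and sum. For $r<m\le T$, we obtain
\begin{equation}\label{eq: follow}
    \|v_m-u\|_\cH^2+\frac{\delta\eta}2\sum_{t=r}^{m-1}V_t\le\|v_r-u\|_\cH^2+C_\delta(m-r)\eta\big(V(u)+\Phi\big).
\end{equation}

Let $\Lambda=\min\{L_s^\WR,L_s^\WOR\}+\Phi$. First apply~\eqref{eq: follow} with $r=s$ and $m=T$, taking $u$ to be the iterate at time $s$ of the rule with the smaller loss. Theorem~\ref{thm: couple} gives
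\begin{equation*}
    \|v_s-u\|_\cH^2\le CsQ_T/n\le C_\delta(T-s)\eta\Phi .
\end{equation*}
Together with~\eqref{eq: V}, this shows that $V_r\le C_\delta\Lambda$ for some deterministic $r\in[s,T-1]$.

Next apply~\eqref{eq: follow} from this time $r$, with $u=v_r$. By~\eqref{eq: V}, the conditions~\eqref{eq: K} hold with $K=C_\delta\Lambda$. Lemma~\ref{lem: multi} and~\eqref{eq: held a} now give
\begin{equation*}
    L_{T-1}^\sS\le A_{T-1}+\eta B_{T-1}+C_\delta\Phi\le C_\delta P_T\Lambda .
\end{equation*}
Finally, smoothness and $\|\nabla F\|^2\le2F$ imply $F(v_T)\le2F(v_{T-1})+\|v_T-v_{T-1}\|^2$. Hence $L_T^\sS\le2L_{T-1}^\sS+2\eta B_{T-1}\le C_\delta P_T\Lambda$. Undoing the normalization completes the proof. \qed

\section{Lower bounds}\label{sec: lower}
We prove Theorem~\ref{thm: lower} with two constructions, both started at the origin. Each has one counter $b_i$ per index, which records that the index has been drawn. Each also has a clock coordinate $\xi$, which stops driving the counters by time $T$. A repeated index helps in the first construction and hurts in the second.

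The assumption $C\sqrt n\le T\le n/2$ lets us take both $T$ and $T^2/n$ larger than any fixed constant.

\subsection{Preliminaries}
For $\tau>0$, define the one-sided Huber function
\begin{equation*}
    \psi_\tau(s)=\int_0^s\min\{r_+,\tau\}\,dr,\qquad r_+=\max\{r,0\}.
\end{equation*}
It is convex and 1-smooth, with $0\le\psi_\tau(s)\le\frac12s_+^2$. Also $\psi_\tau(s)\ge\tau s/2$ for $s\ge\tau$.

\begin{lemma}\label{lem: repeat}
Let $1\le m\le n/2$. Let $Z$ be the number of indices that appear at least twice among $2m$ independent uniform draws from $[n]$. Then
\begin{equation*}
    \bbP\Big(Z<\frac{m^2}{16n}\Big)\le2\exp\Big(-\frac{m^2}{64n}\Big).
\end{equation*}
\end{lemma}
\begin{proof}
We use the Chernoff bound $\bbP(X\le\bbE X/2)\le e^{-\bbE X/8}$ for a binomial variable $X$. Each of the first $m$ draws is new with conditional probability at least $1/2$. So these draws contain at least $m/4$ distinct indices, except with probability $e^{-m/16}$.

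Suppose they do. While fewer than $m^2/(16n)\le m/32$ indices have been repeated, at least $m/8$ indices have appeared exactly once. Call one of the last $m$ draws a success if it is the second appearance of an index, or if $m^2/(16n)$ repeated indices have already been reached. Each draw is a success with conditional probability at least $m/(8n)$. If $Z<m^2/(16n)$, there are fewer than $m^2/(16n)$ successes, which has probability at most $e^{-m^2/(64n)}$.
\end{proof}

\subsection{A problem on which WR wins}
Set
\begin{equation*}
    \tau=\gamma^2=\frac{32}T,\qquad m=\Big\lfloor\frac T{800}\Big\rfloor,\qquad
    k=\Big\lfloor\frac{m^2}{16n}\Big\rfloor,\qquad \nu=\sqrt{\frac2k},\qquad a_\ast=\frac\gamma{64\nu}.
\end{equation*}
Then $\gamma,\nu,a_\ast\in(0,1]$, and $a_\ast^2=k/(256T)\ge cT/n$. For $(\xi,a,b)\in\bbR\times\bbR\times\bbR^n$, define
\begin{equation*}
    f_i=\psi_\tau(2-\xi)+\frac12\big(\gamma(1-\xi)-b_i\big)_+^2+\frac12\big(b_i-\gamma\xi-\nu a\big)_+^2+\frac1{2T}(a_\ast-a)_+^2 .
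\end{equation*}
The four terms are convex, with smoothness constants at most $1,2,3,1$. We take $\beta=8$. All terms vanish at $x^\ast=(2,a_\ast,0)$, so $\sigma_\ast=0$ and $4\le R^2\le5$.

For any stepsizes in $[0,1/8]$, the coordinates $\xi$ and $a$ never decrease. The counter $b_i$ changes only when $i$ is drawn. It stays in $[0,\gamma]$, since an update raises it by at most $(\gamma-b_i)/8$ and lowers it by at most $b_i/8$.

\medskip
\noindent\textit{WOR with any schedule.} When $i$ is drawn, $b_i$ is still zero, so the third term has zero gradient. Only the fourth term moves $a$. For $t\le2T$ we therefore have
\begin{equation*}
    a_\ast-a\ge\Big(1-\frac1{8T}\Big)^ta_\ast\ge\frac34a_\ast .
\end{equation*}
Hence $L_t^\WOR\ge9a_\ast^2/(32T)\ge c/n$.

\medskip
\noindent\textit{WR with stepsize $1/8$.} Each update raises $\xi$ by at most $(\tau+2\gamma^2)/8=12/T$. So $\xi\le1/32$ during the first $2m$ steps. In this period, the first draw of $i$ sets $b_i=\gamma(1-\xi)/8\ge31\gamma/256$. If $i$ is drawn a second time in this period while $a<a_\ast$, then
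\begin{equation*}
    b_i-\gamma\xi-\nu a\ge\frac{31\gamma}{256}-\frac\gamma{32}-\frac\gamma{64}\ge\frac\gamma{16}.
\end{equation*}
That update raises $a$ by at least $\nu\gamma/128=a_\ast/k$. By Lemma~\ref{lem: repeat}, we have $a\ge a_\ast$ from time $2m$ onward, except with probability $2e^{-m^2/(64n)}$. The fourth term is then zero, and it is always at most $1$.

Each update also raises $\xi$ by at least $\frac18\min\{\tau,(2-\xi)_+\}$. Thus $2-\xi\le\tau$ after $\lceil T/2\rceil$ steps, and each later step multiplies $(2-\xi)_+$ by at most $7/8$. From then on $\xi\ge1$, so the second and third terms vanish for every $i$. For $t\ge T$,
\begin{equation*}
    L_t^\WR\le(7/8)^{T-1}+2e^{-m^2/(64n)}\le\beta R^2e^{-cT^2/n}.
\end{equation*}
This proves Theorem~\ref{thm: lower} for $\sS=\WOR$.

\subsection{A problem on which WOR wins}
Now set $\tau=4.2/T$ and $\gamma=1/(10\sqrt T)$. For $(\xi,b)\in\bbR\times\bbR^n$, define
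\begin{equation*}
    f_i=\psi_\tau(1-\xi)+\psi_\gamma\big(20\gamma(1-\xi)-b_i\big)+\frac1{2T}\sum_{j=1}^n\Big(b_j-\frac\gamma4\Big)_+^2 .
\end{equation*}
These losses are convex and $(2+5/T)$-smooth, and we take $\beta=4$. They vanish at $x^\ast=(1,0)$, so $\sigma_\ast=0$ and $R=1$.

Write $\eta_s=\theta_s/4$ with $\theta_s\in[0,1]$. Update $s$ raises $\xi$ by an amount between
\begin{equation}\label{eq: clock}
    \frac{\theta_s}4\min\{\tau,(1-\xi)_+\}\qquad\text{and}\qquad\frac{\theta_s}4(\tau+20\gamma^2)=\frac{1.1\,\theta_s}T .
\end{equation}
It replaces $b_j$ by
\begin{equation}\label{eq: counter}
    b_j-\frac{\theta_s}{4T}\Big(b_j-\frac\gamma4\Big)_++\mathbf 1_{\{i_s=j\}}\frac{\theta_s}4\min\big\{\gamma,(20\gamma(1-\xi)-b_j)_+\big\}.
\end{equation}
In particular, $\min\{b_j,\gamma/4\}$ never decreases, so $b_j\ge0$.

\medskip
\noindent\textit{WOR with stepsize $1/4$.} Each counter is raised at most once, by at most $\gamma/4$. So the third term is always zero, and along the trajectory
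\begin{equation*}
    F\le\tfrac12(1+400\gamma^2)(1-\xi)_+^2\le(1-\xi)_+^2 .
\end{equation*}
By~\eqref{eq: clock}, we have $1-\xi\le\tau$ after $\lceil T/1.05\rceil$ steps. Each later step multiplies $(1-\xi)_+$ by at most $3/4$. Thus $L_t^\WOR\le e^{-cT}\le e^{-cT^2/n}$ for $T\le t\le n$.

\medskip
\noindent\textit{WR with any schedule.} Let $t\le5T/4$, or let $t\le2T$ if every $\theta_s$ equals $1$. If $\sum_{s\le t}\theta_s\le0.8T$, then $\xi\le0.88$ at time $t$ by~\eqref{eq: clock}. In that case $L_t^\WR\ge\psi_\tau(0.12)\ge c/T\ge c/n$.

Otherwise, let $t_0\le t$ be the first time at which $\sum_{s\le t_0}\theta_s>0.8T$. In both situations $t_0\le5T/4$, and every update up to $t_0$ starts from a point with $\xi\le0.88$. Call a step $s\le t_0$ \textit{large} if $\theta_s\ge0.6$. The number $N$ of large steps satisfies
\begin{equation*}
    N+0.6\,(5T/4-N)\ge0.8T,
\end{equation*}
so $N\ge T/8$.

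Suppose $j$ is drawn at a large step. We claim that the new value of its counter is at least $\min\{b_j,\gamma/4\}+0.15\gamma$. If $b_j\le\gamma$, this follows from~\eqref{eq: counter}, because $20\gamma(1-\xi)-b_j\ge\gamma$. If $b_j>\gamma$, the first two terms of~\eqref{eq: counter} already add up to more than $0.4\gamma$.

Consequently, after $j$ has been drawn at two large steps, $b_j-\gamma/4\ge\gamma/20$. Each later step multiplies this excess by at least $1-1/(4T)$, so it is at least $\gamma/40$ at time $t\le2T$.

The large steps form a deterministic set. By Lemma~\ref{lem: repeat} with $m=\lfloor T/16\rfloor$, the expected number of indices drawn at two or more of them is at least $cT^2/n$. Hence
\begin{equation*}
    L_t^\WR\ge\frac1{2T}\Big(\frac\gamma{40}\Big)^2\frac{cT^2}n=\frac{c}{320000\,n}.
\end{equation*}
This proves Theorem~\ref{thm: lower} for $\sS=\WR$. \qed

\section{Conclusion}\label{sec: conc}
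Within one pass, and for the schedules of Corollary~\ref{cor: complexity}, WR and WOR reach any accuracy well above $\beta R^2/n+\sigma_\ast R/\sqrt n$ in essentially the same number of steps on every smooth convex problem. Under interpolation this threshold is exact up to a constant, and neither rule dominates below it.

Two questions remain. The coupling bound is optimal with noise, but we have not shown that the noise terms in Theorems~\ref{thm: main} and~\ref{thm: const} are optimal. We also have not determined whether the full factor $P_T$ is needed when both rules must keep the same constant stepsize.

\begin{thebibliography}{99}
\small

\bibitem[Attia et~al.(2025)]{Attia}
A.~Attia, M.~Schliserman, U.~Sherman, and T.~Koren.
Fast last-iterate convergence of SGD in the smooth interpolation regime.
arXiv:2507.11274, 2025.

\bibitem[Chen and Zhang(2026)]{ChenZhang}
Z.~Chen and Z.~Zhang.
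Large-step last-iterate convergence of random-reshuffling stochastic gradient descent.
arXiv:2610.19444, 2026.

\bibitem[De~Sa(2020)]{DeSa}
C.~De~Sa.
Random reshuffling is not always better.
In \textit{NeurIPS}, 2020.

\bibitem[Defazio et~al.(2023)]{Defazio}
A.~Defazio, A.~Cutkosky, H.~Mehta, and K.~Mishchenko.
Optimal linear decay learning rate schedules and further refinements.
arXiv:2310.07831, 2023.

\bibitem[Derezi\'nski and Dong(2026)]{DerezinskiDong}
M.~Derezi\'nski and X.~Dong.
How AI settled the complexity of the oldest SGD algorithm.
arXiv:2606.29593, 2026.

\bibitem[Freedman(1977)]{Freedman}
D.~Freedman.
A remark on the difference between sampling with and without replacement.
\textit{Journal of the American Statistical Association}, 72:681, 1977.

\bibitem[Hardt et~al.(2016)]{Hardt}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent.
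In \textit{ICML}, 2016.

\bibitem[Lai and Lim(2020)]{LaiLim}
Z.~Lai and L.-H.~Lim.
Recht--R\'e noncommutative arithmetic-geometric mean conjecture is false.
In \textit{ICML}, 2020.

\bibitem[Lei and Ying(2020)]{LeiYing}
Y.~Lei and Y.~Ying.
Fine-grained analysis of stability and generalization for stochastic gradient descent.
In \textit{ICML}, 2020.

\bibitem[H.~Liu et~al.(2026)]{LiuGuoHan}
H.~Liu, T.~Guo, and C.~Han.
A shadow sequence technique for last-iterate convergence analysis of the random reshuffling method: Relaxed stepsize conditions and beyond.
arXiv:2610.29166, 2026.

\bibitem[X.~Liu(2026)]{XLiu}
X.~Liu.
Why and when does random reshuffling beat SGD?
arXiv:2612.12053, 2026.

\bibitem[Z.~Liu(2026)]{ZLiu}
Z.~Liu.
Random reshuffling for smooth convex optimization: Dominates stochastic gradient descent.
arXiv:2611.07406, 2026.

\bibitem[Nagaraj et~al.(2019)]{Nagaraj}
D.~Nagaraj, P.~Jain, and P.~Netrapalli.
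SGD without replacement: Sharper rates for general smooth convex functions.
In \textit{ICML}, 2019.

\bibitem[Nesterov(2018)]{Nesterov}
Y.~Nesterov.
\textit{Lectures on Convex Optimization}.
Springer, second edition, 2018.

\bibitem[Peng(2026)]{Peng}
B.~Peng.
A resolution of the SS--RS--GD inequalities.
arXiv:2607.22620, 2026.

\bibitem[Recht and R\'e(2012)]{RechtRe}
B.~Recht and C.~R\'e.
Toward a noncommutative arithmetic-geometric mean inequality: Conjectures, case-studies, and consequences.
In \textit{COLT}, 2012.

\bibitem[Schliserman and Koren(2026)]{SchlisermanKoren}
M.~Schliserman and T.~Koren.
Near-optimal last-iterate convergence of SGD in the smooth interpolation regime.
arXiv:2610.25469, 2026.

\bibitem[Shamir and Zhang(2013)]{ShamirZhang}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes.
In \textit{ICML}, 2013.

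\bibitem[Sherman et~al.(2021)]{Sherman}
U.~Sherman, T.~Koren, and Y.~Mansour.
Optimal rates for random order online optimization.
In \textit{NeurIPS}, 2021.

\bibitem[Zamani and Glineur(2023)]{ZamaniGlineur}
M.~Zamani and F.~Glineur.
Exact convergence rate of the last iterate in subgradient methods.
arXiv:2307.11134, 2023.

\bibitem[Zhong(2026)]{Zhong}
Y.~Zhong.
When the noncommutative AM-GM inequality holds.
arXiv:2610.04874, 2026.

\bibitem[Zhong and Zhou(2026)]{ZhongZhou}
Y.~Zhong and J.~Zhou.
Improved last-iterate bounds for SGD with and without replacement.
arXiv preprint, November 2026.

\end{thebibliography}

\end{document}
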